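# The Number of Variables in Clausal Reasoning for Description Logics with Inverse Roles, Number Restrictions, and Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

The consequence-based calculus of Tena Cucala, Cuenca Grau and Horrocks for $\mathcal{ALCHOIQ}$ derives clauses with two variables, introduces additional nominals, and has a triple exponential time bound. We ask how many variables per clause are needed to save one exponential. We consider refutations in which each step follows from two instances of earlier clauses and individuals are the only new symbols. For a family of ontologies of size $O(n)$, and for clauses without nested function symbols, the answer is $\Theta(N)$, where $N=2^{2^n}$. Below a constant fraction of $N$ variables, every refutation has length $2^{\Omega(N)}$; with $20N$ variables, size quasi-polynomial in $N$ suffices. In particular, the calculus needs triple exponentially many inferences under every expansion strategy and ordering.

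The saving is general. Plain resolution with the equality axioms refutes every unsatisfiable normalised ontology of two-variable logic with counting in doubly exponential size. It needs no new symbols, and numbers may be coded in binary.

## 1 Introduction

Description logics (DLs) that combine disjunction, inverse roles, number restrictions and nominals can force a model to contain a very large finite part with no tree structure. The usual calculi deal with this part by giving names to its elements. Tableau and hypertableau algorithms create new root individuals [Horrocks and Sattler, 2005; Motik et al., 2009], and the superposition procedure of Kazakov and Motik [2008] generates new constants.

Consequence-based (CB) reasoning [Baader et al., 2005; Kazakov, 2009; Bate et al., 2016] was brought to these logics by Tena Cucala et al. [2018; 2021]. The 2018 calculus derives *context clauses*, whose only variables are $x$ and $y$. Any further elements of the finite part must be mentioned through *additional nominals*. There can be doubly exponentially many of these, which gives a triple exponential bound on the number of clauses. The authors expect that a doubly exponential bound would require substantial changes to their approach.

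It is known that doubly exponentially many names can arise [Kazakov and Motik, 2008; Motik et al., 2009, Section 5.4]. Kazakov and Motik also point to large combinatorial problems, such as the pigeonhole principle, as a source of difficulty. This does not show that triple exponentially many clauses are *necessary*, since variables can shorten resolution proofs exponentially [Navarro Pérez and Voronkov, 2008]. Computational complexity does not show it either: satisfiability is in NExpTime even for $\mathcal C^2$, the two-variable logic with counting, by a reduction to integer programming [Pratt-Hartmann, 2005]. The size of DL proofs has been studied for fixed calculi [Alrabbaa et al., 2020], but we know of no work on how it depends on the number of variables allowed in a derived clause.

In this paper, we show that this number decides whether the third exponential appears. We construct ontologies $\mathcal O_n$ of size $O(n)$ whose refutations with $k$ variables per clause have length at least $2^{\varepsilon N}/N^k$, where $N=2^{2^n}$. Without nested function symbols, the bound improves to $2^{\varepsilon N-9k}$. These bounds allow additional nominals and any inference that follows from two instances of earlier clauses, but no new predicates or unary function symbols. They apply to every run of the 2018 calculus.

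We then show that, with enough variables, neither additional nominals nor the third exponential are needed. Our algorithm finds a plain resolution refutation of any unsatisfiable normalised $\mathcal C^2$ ontology in doubly exponential time, with numbers coded in binary. This improves by one exponential on the bounds of Kazakov and Motik and of Tena Cucala et al. for $\mathcal{ALCHOIQ}$, and it covers a larger logic. On $\mathcal O_n$, it yields a refutation with $20N$ variables per clause and no nested function symbols. For such clauses, the threshold is thus located up to a constant factor.

Several ingredients come from earlier work. The lower bound combines the exponentially deep trees of Grädel et al. [1997] with parity formulas on expanders [Tseitin, 1968; Urquhart, 1987]. It uses the width argument of Ben-Sasson and Wigderson [2001] and the restriction technique of Alekhnovich and Razborov (see [Ben-Sasson, 2009]). The algorithm summarises partial structures by multisets of types with counters, as in lifted model counting [Van den Broeck, 2011; Tóth and Kuželka, 2023; Sun et al., 2026], and it shares proofs between symmetric cases [Krishnamurthy, 1985]. Our model construction separates rare from frequent types, as is customary for $\mathcal C^2$ [Grädel et al., 1997; Pacholski et al., 2000]. The main new step in the upper bound is to express each summary as one clause over the input signature, so that resolution can maintain the counters.

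## 2 Preliminaries

**Clausal logic.** Signatures consist of concept names, role names, individuals, unary function symbols and equality $\approx$. Clauses are finite sets of literals, often written as implications. For a set $\Phi$ of literals, $\neg\Phi$ is the clause consisting of their complements. A term is *shallow* if it contains at most one occurrence of a unary function symbol; a derivation is shallow if all its terms are. We write $\models_0$ for entailment with equality when variables are treated as constants, and call $\Phi$ *inconsistent* if $\Phi\models_0\bot$.

A *resolution refutation* derives the empty clause from the input and the equality axioms for its signature, using binary resolution and factoring with most general unifiers. The *length* of a derivation is its number of clauses, and its *size* is its number of symbol occurrences.

**Ontologies.** An *ontology* is a finite set of axioms of the forms in Table 1. We identify it with its clauses. Its size $\|\mathcal O\|$ is the number of symbols in the axioms, with numbers in binary, so its clauses may be exponentially larger.

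| | Axiom | Clauses |
|---|---|---|
| F1 | two-variable clause | any clause over atoms $B(u)$, $S(u,v)$, $u\approx v$, $u\approx o$, with $u,v\in\{x,y\}$ |
| F2 | $\{o\}\sqsubseteq B$ | $\top\to B(o)$ |
| F3 | $B\sqsubseteq{\geq}m\,S.B'$ | $B(x)\to S(x,f_i(x))$ and $B(x)\to B'(f_i(x))$ for $1\le i\le m$; $B(x)\to f_i(x)\not\approx f_j(x)$ for $1\le i<j\le m$ |
| F4 | $B\sqsubseteq{\leq}m\,S$ | $B(x)\wedge\bigwedge_{i=1}^{m+1}S(x,z_i)\to\bigvee_{i<j}z_i\approx z_j$ |

*Table 1: Axioms and their clauses. Each axiom F3 has its own function symbols.*

The normalised $\mathcal{ALCHOIQ}$ ontologies of Tena Cucala et al. [2018] have this form. Naming subformulas turns any $\mathcal C^2$ sentence over unary and binary predicates into an equisatisfiable ontology in polynomial time. Subsumption reduces to unsatisfiability as usual.

An axiom $r$ of the form F3 or F4 is a *restriction*, and $m_r$ is its number. Its *condition* $\psi_r(x,y)$ is $\{B(x),S(x,y),B'(y)\}$ for F3 and $\{B(x),S(x,y)\}$ for F4.

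**Types.** A *1-type* contains one of $A$, $\neg A$ for each atom $A$ of the form $B(x)$, $S(x,x)$ or $x\approx o$. A *2-type* $e(x,y)$ consists of a *source* 1-type for $x$, a *target* 1-type for $y$, the literal $x\not\approx y$, and a sign for each atom $S(x,y)$ and $S(y,x)$. Exchanging $x$ and $y$ gives its reverse $\bar e$.

A type is *admissible* if it satisfies every clause F1 under every assignment of the variables to its one or two elements. A 2-type is *counted* if it contains $\psi_r$ for some at-most restriction $r$.

## 3 Refutations with Few Variables

We first define a proof system broad enough that a lower bound for it does not depend on orderings, redundancy criteria or the arrangement of clauses into contexts.

### 3.1 Definition of the Proof System

For each at-most restriction $r$ and each individual $o$, original or additional, we provide *additional nominals* $o_{r,1},\dots,o_{r,m_r}$ and the *naming clause*
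$$\psi_r(o,y)\to y\approx o_{r,1}\vee\dots\vee y\approx o_{r,m_r}.$$
Every model of the ontology expands to a model of all naming clauses.

**Definition 1.** A *local refutation* of $\mathcal O$ is a sequence of clauses ending in the empty clause, over the signature of $\mathcal O$ extended with individuals. Each clause $C$ must be a clause of $\mathcal O$, be a naming clause, or follow under $\models_0$ from at most two substitution instances of earlier clauses. The refutation is *$k$-variable* if each clause has at most $k$ variables.

Resolution, factoring, paramodulation, instantiation and weakening are all local steps, and the equality axioms can be introduced without premises. Hyperresolution is a sequence of local steps. There is no bound on the number of individuals in a clause.

### 3.2 The Hard Ontologies and their Properties

The ontology $\mathcal O_n$ says that the domain is finite and then imposes an impossible parity condition. Concept names $X_1,\dots,X_n$ encode a number $X(x)<2^n$, the *level* of $x$. Concept names $X'_1,\dots,X'_n$ encode a second number $X'(x)$. For $i,j\in\{0,1\}$ and $1\le l\le n$, the axioms state the following.

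1. $Z\equiv\{o\}$ and $\neg Z\equiv Y_0\sqcup Y_1$. If $Z(x)$, then $X(x)=X'(x)=0$; otherwise $X(x)=X'(x)+1$.
2. $Y_i\sqsubseteq\exists R_i^-.\top$, the role $R_i$ is functional, and $R_i(x,y)$ implies $X_l(x)\leftrightarrow X'_l(y)$.
3. $\top\sqsubseteq\exists E_i.\top$, the role $E_i^-$ is functional, and $E_i(x,y)$ implies $P_{ij}(x)\leftrightarrow P'_{ij}(y)$.
4. An odd number of the eight atoms $P_{ij}(x)$, $P'_{ij}(x)$ hold if and only if $Z(x)$ holds.

We put these in the normal form of Tena Cucala et al. [2018]. A concept name $U$ with $\top\to U(x)$ stands for $\top$. Each inverse role is a role name linked to its partner by two inclusions. Functionality of $S$ is written as $S(x,y)\wedge U(y)\to S_U(x,y)$ and $U\sqsubseteq{\le}1\,S_U$. An equivalence between $B$ and $B'$ along $S$ is written as $\exists S.B'\sqsubseteq B$ and $\exists S^-.B\sqsubseteq B'$. The increment uses concept names for its carry bits.

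Thus $\|\mathcal O_n\|=O(n)$. There are four restrictions of each kind, all with number 1, and four function symbols. Throughout, $N=2^{2^n}$.

**Theorem 1 (Lower bound).** *Each $\mathcal O_n$ is unsatisfiable. There is $\varepsilon>0$ such that, for all sufficiently large $n$ and all $k$, every $k$-variable local refutation of $\mathcal O_n$*

1. *has length at least $2^{\varepsilon N}/N^k$;*
2. *has length at least $2^{\varepsilon N-9k}$ if it is shallow; and*
3. *contains a clause with at least $\varepsilon N$ literals.*

*This remains true if every clause entailed by axioms 1–3 and the naming clauses may be introduced without proof.*

The last sentence means that an oracle for the consequences of the counting axioms would not help.

We apply the theorem to the rules in Tables 2 and 3 of Tena Cucala et al. [2018]. We read their Pred rule as soundness requires. Its conclusion goes to the predecessor context, and an edge leaving the root context is used only with the individual for which it was created.

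**Corollary 1.** *Start that calculus on $\mathcal O_n$ with no clauses or edges, a root context with empty core, and a query context with core $U(x)$. Every run that derives the query $U(x)\to\bot$ up to redundancy makes $2^{\Omega(N)}$ inferences. This holds for all expansion strategies, context orders and orders of rule application.*

## 4 A Resolution Algorithm with Many Variables

Our algorithm maintains a list of distinct elements, represented by variables. It examines every pair of them and records how many neighbours each element has found. If an element needs a neighbour outside the list, the algorithm usually adds that neighbour and starts the examination again. The clauses it derives record the numbers of neighbours but forget their identities.

### 4.1 Definition of the Rules

Fix an ontology $\mathcal O$. Let $T$ be the total number of 1-types and 2-types, and put
$$d=1+\sum_r m_r,\qquad \gamma=4T(d+1),\qquad H=\gamma^{T+1}+1.$$

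**Definition 2.** A *state* consists of the following.

- A non-empty list $a_1,\dots,a_q$ of variables, its *members*. Each member $a$ has a 1-type $\mathrm{tp}(a)$ and possibly a *tag*, which is a 2-type with source $\mathrm{tp}(a)$.
- An initial segment, in lexicographic order, of the pairs $(a_i,a_j)$ with $i\le j$. These pairs are *compared*. A compared pair $(a,b)$ with $a\ne b$ has a 2-type $\tau(a,b)$ from $\mathrm{tp}(a)$ to $\mathrm{tp}(b)$, whose reverse is $\tau(b,a)$.
- A set of *inspected* members, which is empty unless all pairs are compared. Each inspected member $a$ has a finite multiset of 2-types with source $\mathrm{tp}(a)$, its *loose edges*.

The state is *final* if every member is inspected.

A member $a$ has *seen* $b$ if $(a,b)$ or $(b,a)$ is compared. The *demands* of $a$ are the at-least restrictions whose left-hand side holds in $\mathrm{tp}(a)$, together with its tag, if any. A tag $e$ is treated as a restriction with number 1 and condition $e$.

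For a demand or at-most restriction $r$, let $\mathrm{cnt}_r(a)$ be the number of members $b$ seen by $a$ for which $\psi_r(a,b)$ holds according to the types. The case $b=a$ is included. For a demand $r$, let $\mathrm{def}_r(a)=\max(0,m_r-\mathrm{cnt}_r(a))$.

We now express these counters by literals.

**Definition 3.** Give each member $a$ of a state $\mathcal S$ its own *private variables*. For each demand $r$, it has $m_r$ *witnesses*, of which the first $\mathrm{def}_r(a)$ are *pending*. For each at-most restriction $r$, it has $\mathrm{cnt}_r(a)$ *tokens*. The *description* $\Phi(\mathcal S)$ contains the following literals for every member $a$.

- **D1.** The literals of $\mathrm{tp}(a)$ at $a$, and $a\not\approx b$ for each other member $b$.
- **D2.** $\psi_r(a,u)$ for each private variable $u$ of $a$ for $r$, and $u\not\approx u'$ for any two such variables with the same $r$.
- **D3.** $w\not\approx b$ for each pending witness $w$ of $a$ and each member $b$ seen by $a$.
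- **D4.** $z\not\approx b$ for each token $z$ of $a$ and each member $b$ not seen by $a$.
- **D5.** $w\not\approx z$ for each pending witness $w$ and each token $z$ of $a$.

Descriptions mention neither $\tau$ nor the loose edges. Many states therefore have the same description up to renaming, and the next definition identifies such states.

**Definition 4.** The *profile* of a member $a_h$ records its 1-type, its tag, $\mathrm{def}_r(a_h)$ for each demand, $\mathrm{cnt}_r(a_h)$ for each at-most restriction, and whether it is inspected. If there is a first uncompared pair $(a_i,a_j)$, the profile also records whether $h$ is less than, equal to or greater than each of $i$ and $j$. The *census* of a state is the multiset of its profiles.

Each rule below has a *focus*, a set of terms that always includes the individuals of $\mathcal O$. A *case* $\Lambda$ contains one of $A$, $\neg A$ for every atom $A$ whose arguments lie in the focus. The case is *closed* if $\Phi(\mathcal S)\cup\Lambda$ is inconsistent, or if some instance of a clause of $\mathcal O$ is contained in $\neg\Lambda$. Every other case is *open* and produces one successor state.

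**Init** is applied once, with no state and with $\emptyset$ in place of $\Phi(\mathcal S)$. The focus contains $t$ and all terms $f(t)$, where $t$ is an individual or the variable $x$. Among these terms $t$, choose one from each $\approx$-class of $\Lambda$. Each chosen term gives an untagged member with its 1-type. No pair is compared.

**Compare** applies to the first uncompared pair $(a,b)$. The focus contains $a$, $b$ and their private variables. The pair becomes compared. If $a\neq b$, then $\tau(a,b)$ is read from $\Lambda$.

**Inspect** applies to any one uninspected member $a$, once all pairs are compared. The focus contains $a$, its private variables, and all terms $f(w)$ for its witnesses $w$. Let $W$ contain one pending witness of $a$ from each $\approx$-class that has one. For $w\in W$, let $e_w$ be the 2-type of $(a,w)$ in $\Lambda$; it exists by D3.

- (a) If each $\bar e_w$ is the tag of at least $H$ members, then $a$ becomes inspected, with loose edges $e_w$ for $w\in W$.
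- (b) Otherwise, choose $w\in W$ for which this fails. Append a member with tag $\bar e_w$, whose 1-type is the source of $\bar e_w$. Make all pairs uncompared and all members uninspected.

### 4.2 The Algorithm and its Properties

In *Step 1*, the algorithm applies Init and stores one successor for each census obtained. In *Step 2*, it repeatedly takes a stored state that it has not yet processed. If the state is final, it answers "satisfiable". Otherwise, it applies Compare or Inspect and stores each successor whose census is new. In *Step 3*, reached when every stored state has been processed, it answers "unsatisfiable". The choices left open by the rules may be made arbitrarily.

**Theorem 2 (Soundness).** *If the algorithm answers "unsatisfiable", its run yields a shallow local refutation of $\mathcal O$ and a resolution refutation of $\mathcal O$. Both use only the signature of $\mathcal O$.*

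**Theorem 3 (Completeness).** *If the algorithm answers "satisfiable", then $\mathcal O$ has a model.*

**Proposition 1.** *The algorithm, including the construction of both refutations, runs in time $2^{2^{O(\|\mathcal O\|)}}$.*

Every resolution refutation is local. Part 3 of Theorem 1 therefore gives a matching bound.

**Corollary 2.** *Among unsatisfiable ontologies of size at most $s$, the worst-case size of a smallest resolution refutation is $2^{2^{\Theta(s)}}$. This holds both for $\mathcal{ALCHOIQ}$ and for all ontologies of Table 1, with numbers in unary or in binary.*

On $\mathcal O_n$ we can also bound the number of variables, which answers our question.

**Theorem 4 (Threshold).** *There is $\delta>0$ such that, for all sufficiently large $n$, every shallow local refutation of $\mathcal O_n$ with at most $\delta N$ variables per clause has length at least $2^{\delta N}$. With $20N$ variables per clause, $\mathcal O_n$ has a shallow local refutation of size $2^{(\log N)^{O(1)}}$ without additional nominals.*

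The following example shows where the saving comes from.

**Example 1.** Suppose that each pigeon has an $S$-successor that is a hole, and that $S^-$ is functional. Assume that Compare finds $S(a,b)$ for a pigeon $a$ and a hole $b$. The new description contains $S^-(b,z)$ for a token $z$, and $z\not\approx a'$ for every member $a'$ that $b$ has not seen. It does not contain $z\approx a$.

If a later case contains $S(a',b)$, then $z$ and $a'$ violate functionality, and the case is closed. The description thus remembers that $b$ is occupied but not by whom. Among $q$ holes with otherwise equal profiles, all $\binom qj$ choices of $j$ occupied holes give the same census. One clause covers them all. If the holes were nominals, these choices would give different ground clauses. ◁

## 5 Conclusion and Future Work

We have shown that the third exponential in the calculus of Tena Cucala et al. [2018] is unavoidable for local refutations with few variables. Even singly exponentially many variables per clause do not remove it. Doubly exponentially many do, for all of $\mathcal C^2$, and they make additional nominals unnecessary.

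Three questions remain. First, for nested terms our bounds on the threshold differ by a factor of $\log N$. Second, the lower bound does not cover new predicates, arithmetic constraints or arbitrary ways of introducing constants; in particular, we do not claim it for the procedure of Kazakov and Motik [2008]. Third, our algorithm is a goal-directed search without contexts, and we prove no better bounds for it on fragments. It would be useful to know whether a pay-as-you-go calculus can confine the clauses with many variables to its root context.

## A Proof of the lower bound

### A.1 Unsatisfiability

In a model of axioms 1 and 2, only $o$ has level 0. Each element of level $\ell>0$ is an $R_0$- or $R_1$-successor of an element of level $\ell-1$. By functionality, level $\ell$ has at most $2^\ell$ elements, so the domain is finite.

By axiom 3, each element has at least one $E_i$-successor and at most one $E_i$-predecessor. Hence $E_i$ is a permutation, and $P_{ij}$ and $P'_{ij}$ have equal cardinality. Summing axiom 4 over the domain gives $0\equiv1\pmod 2$.

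### A.2 A family of interpretations

We use two facts about graphs. First, there is $\eta>0$ such that every sufficiently large finite set $V$ carries a simple 4-regular graph in which at least $\eta|W|$ edges leave each set $W$ with $|W|\le|V|/2$ [Bollobás, 1988]. Second, by Petersen's theorem, the edges of a 4-regular graph split into two spanning 2-regular subgraphs.

Let $V$ be the complete binary tree with levels $0,\dots,2^n-1$, so that $|V|=N-1$. Take such a graph $G$ on $V$. It is connected. Orienting the cycles of its two 2-regular subgraphs gives permutations $g_0,g_1$. Each edge of $G$ is $\{v,g_i(v)\}$ for exactly one pair $(v,i)$, and we attach to it two propositional variables $p_{vi0}$ and $p_{vi1}$.

A truth assignment $\alpha$ defines an interpretation $\mathcal I_\alpha$ on $V$ as follows.

- The individual $o$ is the root, $R_i$ leads to the $i$-th child, and $Y_i$ holds at $i$-th children. The concept $U$ holds everywhere and $Z$ holds at the root. The counter and carry bits are determined by the levels.
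- $E_i$ is the graph of $g_i$. Inverse roles are interpreted as inverses, and $S_U$ as $S$.
- The function symbols of axiom 2 denote the parent map, extended to fix the root. Those of axiom 3 denote $g_0$ and $g_1$.
- Inductively, an additional nominal $o'_{r,1}$ denotes the successor of $o'$ along the role of $r$, or the root if there is none. Any other individual denotes the root.
- Both $P_{ij}(v)$ and $P'_{ij}(g_i(v))$ have the value $\alpha(p_{vij})$.

Only the last item depends on $\alpha$. Each $\mathcal I_\alpha$ satisfies axioms 1–3 and the naming clauses, and hence all their consequences. At a vertex $v$, axiom 4 becomes an equation $Q_v$: the eight variables on the edges at $v$ sum to 1 modulo 2 if $v$ is the root, and to 0 otherwise.

A *grounding* of a clause assigns elements of $V$ to its variables. The values of terms do not depend on $\alpha$. Thus each literal becomes a truth constant or a propositional literal, and we regard the grounding as a propositional clause.

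Suppose that $C_1\sigma_1,C_2\sigma_2\models_0 C$. Given a grounding $\beta$ of $C$, extend it arbitrarily to all variables, and ground $C_i$ by sending each $x$ to the value of $x\sigma_i$ under $\beta$. These two groundings propositionally imply the given grounding of $C$.

### A.3 Proof of Theorem 1

A *partial assignment* will mean an assignment $\rho$ to exactly one of the two variables on each edge. Put $\omega=\eta|V|/3$.

**Lemma 1.** *For every local refutation of $\mathcal O_n$ and every partial assignment $\rho$, some grounding of some clause contains variables of at least $\omega$ edges and has no literal made true by $\rho$.*

*Proof.* In this proof, consider only assignments extending $\rho$. For a grounding $c$, let $\mu(c)$ be the least size of a set $W\subseteq V$ such that the equations $Q_v$ with $v\in W$ imply $c$. This is defined, because all the equations together are unsatisfiable.

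For $W\ne V$, the equations are satisfiable. Indeed, take a spanning tree of $G$ rooted outside $W$, and correct the equations from the leaves upwards, using the free variable on each parent edge. Hence the empty clause has $\mu=|V|$.

Groundings of clauses of axiom 4 have $\mu\le1$. Groundings of clauses true in every $\mathcal I_\alpha$ have $\mu=0$. By Section A.2, every other grounding has $\mu$ at most the sum of the values of two groundings of earlier clauses. The first clause that has a grounding $c$ with $\mu(c)>|V|/3$ therefore satisfies $\mu(c)\le2|V|/3$.

Let $W$ attain $\mu(c)$. At least $\omega$ edges leave $W$. Take one, with endpoint $v\in W$. By minimality, some assignment satisfies the equations of $W\setminus\{v\}$ and falsifies $c$. It must violate $Q_v$. Flipping the free variable of the edge makes all equations of $W$ true, and so makes $c$ true. Thus $c$ contains that variable.

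Finally, an extension of $\rho$ falsifies $c$, so $\rho$ makes no literal of $c$ true. ∎

Let the refutation have length $t$, and put $\varepsilon=\eta/10$. For large $n$ we have $\omega\log_2(4/3)\ge\varepsilon N$. Part 3 follows directly from Lemma 1.

Now choose $\rho$ at random: on each edge independently, choose a variable and its value uniformly. A fixed set of literals that involves at least $u$ edges has no literal made true with probability at most $(3/4)^u$. There are at most $tN^k$ groundings. Lemma 1 and the union bound give $tN^k(3/4)^\omega\ge1$, which proves part 1.

Suppose next that the refutation is shallow. Under any grounding, the non-ground terms of a clause denote at most $5k$ vertices, since there are four function symbols. Its non-ground literals therefore involve at most $20k$ edges. In the clause given by Lemma 1, the ground literals thus involve at least $\omega-20k$ edges.

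The propositional literals arising from ground literals do not depend on the grounding. We may therefore take the union bound over clauses alone, which gives $t(3/4)^{\omega-20k}\ge1$. Since $20\log_2(4/3)<9$, part 2 follows.

The additional axioms allowed by the last sentence of the theorem hold in every $\mathcal I_\alpha$, so the proof of Lemma 1 covers them. ∎

### A.4 Proof of Corollary 1

Translate a clause $\Gamma\to\Delta$ in context $v$ as $\mathsf{core}_v\wedge\Gamma\to\Delta$, reading $A\approx\mathsf{true}$ as the atom $A$. We simulate each rule by local steps.

- Core, Succ and $r$-Succ add clauses whose translations are tautologies. Elim can be ignored.
- Eq, Ineq and Fact are single local steps. Join takes at most two.
- Hyper and $r$-Pred are sequences of resolution steps against an instance of the main premise, followed by weakening.
- Pred along an edge from $u$ to $v$ is simulated in the same way, except that the atoms of $\mathsf{core}_v\sigma$ must also be resolved away. When Succ created the edge, it required $\mathsf{core}_v\subseteq K_1$. So $\top\to A\sigma$ had been derived in $u$ for each $A\in\mathsf{core}_v$, and these clauses supply the missing premises.
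- Nom applies to a restriction $r$ of the form $U\sqsubseteq{\le}1\,S_U$ at an individual $o'$. Its premises have selected atoms that include $U(o')$ and $S_U(o',y)$, and its parameter $K$ is 1. Identify the nominal it introduces with $o'_{r,1}$. The conclusion follows by resolving these premises with the naming clause and weakening.

Consider a run with $t$ inferences. New body atoms enter only through Succ, which has $O(n)$ triggers, and through $r$-Succ, which adds one atom at a time. Bodies therefore have at most $t+O(n)$ atoms, and each inference takes $O(t+n)$ local steps.

Resolving the query with $\top\to U(x)$ gives a 3-variable local refutation of length $O(t(t+n))$. By part 1 of Theorem 1, $t\ge2^{\Omega(N)}$. ∎

## B Proof of soundness

### B.1 Properties of the rules

Let $\mathrm{tot}_r(a)$ be $\mathrm{cnt}_r(a)$ plus the number of loose edges of $a$ that contain $\psi_r$.

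**Lemma 2.** *If an open case $\Lambda$ produces $\mathcal S'$ from $\mathcal S$, then $\Phi(\mathcal S)\cup\Lambda\models_0\Phi(\mathcal S')\sigma$ for some substitution $\sigma$ whose values are focus terms or variables of $\Phi(\mathcal S)$. Moreover, every state produced by the algorithm has the following properties.*

- **I1.** *Its types are admissible. For each individual $o$, exactly one member has $x\approx o$ in its 1-type, and this type satisfies the axioms F2 for $o$.*
- **I2.** *$\mathrm{tot}_r(a)\le m_r$ for each member $a$ and at-most restriction $r$.*
- **I3.** *$\mathrm{tot}_r(a)\ge m_r$ for each inspected member $a$ and demand $r$ of $a$.*
- **I4.** *For each loose edge $e$, at least $H$ members have the tag $\bar e$.*
- **I5.** *At most $\|\mathcal O\|+1$ members are untagged, and each tag occurs at most $H$ times.*

*Proof.* An open case agrees with every literal over the focus that $\Phi(\mathcal S)$ entails. It also satisfies every instance of an ontology clause whose terms lie in the focus. In particular, all types read from it are admissible. Properties I4 and I5 are immediate from the rules. We check the remaining claims rule by rule; $\sigma$ is the identity unless stated otherwise.

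(Init) Map each member to its chosen term $t$. Map its witnesses for $r$ to the terms $f_i(t)$, where the $f_i$ are the function symbols of $r$. The choice of terms gives D1 and, with the clauses F2, gives I1. The clauses F3 give D2. Conditions D3–D5 are empty, and I2 and I3 are trivial.

(Compare) We treat the private variables of $a$; if $b\ne a$, those of $b$ are treated symmetrically. Let $r$ be a demand with $\mathrm{def}_r(a)>0$.

If $\psi_r(a,b)$ fails in $\Lambda$, then D2 implies that all witnesses for $r$ differ from $b$. If it holds, then $\mathrm{def}_r(a)$ decreases by one. At most one pending witness for $r$ equals $b$, by D2. Let $\sigma$ permute the pending witnesses so that this one, if it exists, comes last. In both cases, the witnesses that remain pending differ from $b$, which gives D3.

For each at-most restriction $r$ such that $\psi_r(a,b)$ holds, map the new token to $b$. The old tokens differ from $b$ by D4, since $a$ had not seen $b$. This gives D2. The new token satisfies D4 by D1, and D5 by the previous paragraph. All other required literals were already present.

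If the number of tokens for $r$ exceeded $m_r$, their images would falsify an instance of the clause of $r$. Thus I2 holds. No member is inspected, so I3 is trivial.

(Inspect, a) The description is unchanged. For an at-most restriction $r$, consider the tokens of $a$ for $r$ together with those $w\in W$ that satisfy $\psi_r(a,w)$. They are pairwise distinct by D2, D5 and the choice of $W$. The case is open, so there are at most $m_r$ of them. This gives I2.

For a demand $r$, the $\mathrm{def}_r(a)$ pending witnesses lie in distinct classes and satisfy $\psi_r$, by D2. This gives I3.

(Inspect, b) Map the new member to $w$, the witness for its tag to $a$, and its other witnesses to the appropriate terms $f_i(w)$. Since $a$ has seen every member, D3 implies that $w$ differs from all of them. This gives D1. By consistency, it also preserves the uniqueness in I1.

The definition of $e_w$ and the clauses F3 give D2 for the new member. The old members keep their witnesses. No pair is compared in $\mathcal S'$, so there are no tokens, D3–D5 are empty, and I2 and I3 are trivial. ∎

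The *rank* of a state is the triple consisting of its numbers of members, compared pairs and inspected members. Compare and Inspect increase the rank lexicographically.

**Lemma 3.** *States with the same census have the same rank, and their descriptions differ only by a renaming of variables.*

*Proof.* Take a bijection between their members that preserves profiles. The profiles show whether all pairs are compared. If not, let $(a_i,a_j)$ be the first uncompared pair. Then $a_g$ has seen $a_h$ exactly when one of $g,h$ is less than $i$, or one equals $i$ and the other is less than $j$. This condition depends only on the two profiles.

The bijection therefore preserves the relation "has seen", and the ranks agree. It extends to the private variables and preserves D1–D5. ∎

### B.2 Proof of Theorem 2

Call a step *elementary* if it derives $C$ from $C_1$ and $C_2$, where $C_1\sigma_1\subseteq C\cup\{A\}$ and $C_2\sigma_2\subseteq C\cup\{\neg A\}$ for some atom $A$ and substitutions $\sigma_1,\sigma_2$. Elementary steps are local, and they include instantiation and weakening.

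We use the following standard consequence of congruence closure.

(∗) If $\Psi$ is an inconsistent set of literals, then $\neg\Psi$ has an elementary derivation from the equality axioms. It can be found in polynomial time, and its derived clauses contain only subterms of $\Psi$.

Indeed, close the positive literals of $\Psi$ under the instances of the equality axioms over these subterms. Derive $\neg\Psi\cup\{A\}$ for each atom $A$ obtained, until $\neg A\in\Psi$. The initial tautologies $\neg A\vee A$ come from resolving a congruence or transitivity axiom with reflexivity.

We derive $\neg\Phi(\mathcal S)$ for every stored state, in decreasing order of rank. No stored state is final, so a rule was applied to $\mathcal S$. Let $\Lambda$ be one of its cases, and put $\Psi=\Phi(\mathcal S)\cup\Lambda$.

If $\Lambda$ is closed, then $\neg\Psi$ follows by (∗) or by one step from an ontology clause. If it is open, take $\mathcal S'$ and $\sigma$ from Lemma 2. Some stored state has the census of $\mathcal S'$. By Lemma 3, $\neg\Phi(\mathcal S')\sigma$ is an instance of a clause already derived. For each $L\in\Phi(\mathcal S')\sigma$, Lemma 2 and (∗) give $\neg\Psi\cup\{L\}$. Resolving on these literals in turn gives $\neg\Psi$.

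We now have $\neg\Phi(\mathcal S)\cup\neg\Lambda$ for every case $\Lambda$. Resolving on the atoms of the focus, one after another, gives $\neg\Phi(\mathcal S)$. The same argument for Init gives the empty clause.

This refutation is shallow and uses only the signature of $\mathcal O$. Apart from ontology clauses and equality axioms, each clause uses only the variables of one stored description, or the single variable $x$.

It remains to lift the derivation to resolution. For each clause $C$, we construct a clause $C'$ and a substitution that maps the literals of $C'$ injectively into $C$. Whenever a substitution identifies two literals, we can factor them, and the factor still has the same image. So injectivity can always be restored by factoring.

Consider an elementary step. Factor $C_1'$ and $C_2'$ until they map injectively into $C\cup\{A\}$ and $C\cup\{\neg A\}$, respectively. If either now maps into $C$, take it as $C'$. Otherwise, resolve on the two literals mapped to $A$ and $\neg A$, and factor the resolvent until it maps injectively into $C$.

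The resolvent has at most $2|C|$ literals, and every factoring step removes a literal. All terms have shallow instances and are therefore shallow. The lifting thus has polynomial cost. ∎

## C Proof of completeness

Fix a final state produced by the algorithm. We extend its members to a model, which proves Theorem 3.

### C.1 Rare and frequent types

The *edges* of a member $a$ are its loose edges and, for each other member $b$, an edge of type $\tau(a,b)$ *leading to* $b$. By I2 and I3, we can select at most $d$ *essential* edges of $a$ with two properties. They include all its counted edges. They also meet all its demands, when $a$ itself is taken into account as its 1-type prescribes.

A member *exhibits* its 1-type and the types of its essential edges. In particular, it exhibits its tag.

For each of the $T$ types, count the members that exhibit it. One of the $T+1$ intervals $(\gamma^i,\gamma^{i+1}]$, with $0\le i\le T$, contains none of these numbers. Fix such an $i$ and put $M=\gamma^i$. Every type is then either *rare*, exhibited by at most $M$ members, or *frequent*, exhibited by more than $\gamma M$.

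The source of a frequent 2-type is frequent. By I4 and $H>\gamma M$, the reverse of every loose edge is frequent.

Call a member *special* if it exhibits a rare type, and a *king* if its 1-type is rare. Call it *ordinary* if it is not special and no essential edge of a special member leads to it. At most $TM(d+1)\le\gamma M$ members are not ordinary. Hence every frequent type is exhibited by an ordinary member.

**Lemma 4.** *Let $a$ be an ordinary member.*

1. *For each king $b$, the type $\tau(b,a)$ is not counted.*
2. *An essential edge of $a$ that does not lead to a king has a frequent target 1-type.*
3. *If an essential edge of $a$ has type $e$ and $\bar e$ is counted, then $\bar e$ is frequent.*

*Proof.* For (1), a counted edge is essential, and kings are special. For (2), the edge either leads to a member with a frequent 1-type, or is loose and so has a frequent reverse.

For (3), the claim is known for loose edges. Otherwise the edge leads to a member $b$, and its reverse is an essential edge of $b$ leading to $a$. As $a$ is ordinary, $b$ is not special, so $\bar e$ is frequent. ∎

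A 2-type is *neutral* if it is admissible and neither it nor its reverse is counted.

**Lemma 5.** *Any two frequent 1-types, equal or not, are the source and target of a neutral 2-type.*

*Proof.* Since $\gamma M\ge4d+2$, there are disjoint sets of $2d+1$ members of the respective types. They determine $(2d+1)^2$ pairs. At most $2d(2d+1)$ of these pairs carry a counted edge in either direction. Any other pair has a neutral type, by I1. ∎

### C.2 Construction of the model

Start with the members and their types. We add elements one at a time, giving each new element a 2-type to every earlier one. The set of kings stays fixed.

We maintain a queue of *tasks* $(v,e)$, where $v$ is an element and $e$ is an admissible 2-type with source $\mathrm{tp}(v)$. Every task satisfies one of two conditions:

- (i) $\bar e$ is frequent; or
- (ii) $v$ is not a king, the target of $e$ is frequent, and $\bar e$ is not counted.

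Initially there is one task for each loose edge, and (i) holds.

To serve the first task $(v,e)$, we choose an ordinary member $a$ as a template. If (i) holds, choose $a$ with an essential edge of type $\bar e$, and call this edge *used*. Otherwise, choose $a$ whose 1-type is the target of $e$. Add an element $u$ with $\mathrm{tp}(u)=\mathrm{tp}(a)$, and proceed as follows.

1. Put $\tau(v,u)=e$.
2. For each king $b$, put $\tau(u,\theta(b))=\tau(a,b)$, where $\theta$ is the following permutation of the kings. If $v$ is not a king, $\theta$ is the identity. If $v$ is a king, then (i) holds. By Lemma 4(2), the used edge leads to a king $v'$, which has the same 1-type as $v$. Let $\theta$ exchange $v$ and $v'$. This agrees with item 1.
3. Join $u$ to each remaining earlier element by a neutral type. Lemma 5 applies because all elements other than kings have frequent 1-types.
4. For each essential edge of $a$ that is not used and does not lead to a king, append a task $(u,e')$, where $e'$ is its type. By Lemma 4(2) and 4(3), this task satisfies (i) or (ii).

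Each step appends finitely many tasks, so every task is eventually served, by its own new element. Let $\mathcal I$ be the resulting finite or countable structure.

### C.3 The completeness claim

By I1, a 1-type containing $x\approx o$ belongs to at most one member, so it is rare and is never copied. Interpret $o$ as the unique member with this literal. Then $\mathcal I$ realises the types as assigned. The axioms F2 hold by I1, and the axioms F1 hold because all assigned types are admissible.

Regard each member as its own template. We claim that, for each element $u$ with template $a$, there is a type-preserving injection from the essential edges of $a$ to the edges of $u$ in $\mathcal I$, whose image contains all counted edges of $u$.

First consider an edge from $u$ to a new element added later. Unless that element serves a task of $u$, the edge is not counted. This follows from Lemma 4(1) if $u$ is a king, and from neutrality otherwise. If $u$ is a member, the claim follows: it keeps its edges to other members, and its loose edges correspond to its tasks.

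Now let $u$ be a new element, added for a task $(v,e)$. Item 2 copies all edges of $a$ that lead to kings. If $v$ is not a king, the edge from $u$ to $v$ either copies the used edge, which then does not lead to a king, or is not counted. Item 4 accounts for each remaining essential edge exactly once. The other edges from $u$ to earlier elements are neutral. This proves the claim.

Since $u$ and $a$ also have the same 1-type, the claim shows that $u$ satisfies every at-most restriction and has enough neighbours for every applicable at-least restriction. Interpret the function symbols of each axiom F3 by choosing distinct such neighbours where its left-hand side holds, and arbitrarily elsewhere. Then $\mathcal I\models\mathcal O$. ∎

## D Complexity results

### D.1 Proof of Proposition 1

Let $s=\|\mathcal O\|$. The numbers $T$, $d$ and $\prod_r(m_r+1)$ are all $2^{O(s)}$. Hence $H=2^{2^{O(s)}}$ and, by I2, there are $p=2^{O(s)}$ possible profiles. By I5, a state has at most $q=s+1+TH$ members. The number of censuses is therefore at most
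$$(q+1)^p=2^{2^{O(s)}}.$$

Each state and each description has size $2^{2^{O(s)}}$. A focus has $2^{O(s)}$ terms, so a rule has $2^{2^{O(s)}}$ cases. An ontology clause has $2^{O(s)}$ variables, so it has $2^{2^{O(s)}}$ instances over the focus. Consistency is decidable in polynomial time by congruence closure.

The algorithm applies one rule per census, in addition to Init, and thus runs in time $2^{2^{O(s)}}$. The construction in Section B.2 takes time polynomial in the quantities just bounded. ∎

### D.2 Proof of Theorem 4

The lower bound is part 2 of Theorem 1, with $\delta=\varepsilon/18$.

For the upper bound, we fix the choices in Inspect. Call a member an *orphan* if it has a pending witness for one of the restrictions $Y_i\sqsubseteq\exists R_i^-.\top$. If there is an orphan, inspect one of least level, put this witness in $W$, and choose it in alternative (b). Otherwise, choose arbitrarily.

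We show by induction that every state has at most $2^\ell+1$ members of level $\ell$. This bounds the total by $N-1+2^n<2N$. Since $T\ge2^n$, we have $H>2N$. No tag then occurs $H$ times, so the prescribed choice in (b) is always available.

The claim holds after Init, and only Inspect adds members afterwards. Suppose that all pairs are compared and that no orphan has level below $\ell$. By I1, exactly one member has level 0. By admissibility, each member of level $j$ with $0<j<\ell$ is an $R_0$- or $R_1$-successor of a member of level $j-1$. By I2, each member has at most one successor among the members along each of these roles. Hence each level $j<\ell$ has at most $2^j$ members.

If the least level of an orphan is $\ell$, the new member has level $\ell-1$, by admissibility of $e_w$. That level had at most $2^{\ell-1}$ members. If there is no orphan, every level $j$ has at most $2^j$ members before the new one is added. In both cases the claim is preserved.

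Each member has at most five witnesses, including the one for its tag, and at most four tokens. Every description therefore has at most $20N$ variables. As $\mathcal O_n$ is unsatisfiable, Theorem 3 implies that the algorithm answers "unsatisfiable". The local refutation of Section B.2 is then shallow, has at most $20N$ variables per clause, and uses no additional nominals. By Proposition 1, its size is $2^{2^{O(n)}}=2^{(\log N)^{O(1)}}$. ∎
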